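# The Price of Cancellation in Quantized Distributed Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

When a function is split across $M$ machines, the local gradients can be large while their average is small, and quantizing them separately destroys this cancellation. Kunstner [2017] restored linear convergence with a feedback mechanism that needs the local gradients to vary slowly. We ask how many bits the split itself can cost when the function is well conditioned. If the parts are $\rho$ times less smooth than their average, reaching accuracy $\epsilon$ in dimension $D$ takes

$$\Theta\Big(MD\,\log\big(2+\min\{\rho^2/M,\,M\}\big)\,\log(1/\epsilon)\Big)$$

bits. The worst split therefore costs a factor of order $\log M$, paid again at every halving of the error. The lower bound holds for $D\ge4\ln M$ and small $\epsilon$, against all interactive randomized protocols making at most $2^D$ oracle queries per machine.

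## 1 Introduction

Consider $M$ machines, each with access to one function $f_m:\mathbb R^D\to\mathbb R$, which must find

$$x^*=\arg\min_x f(x),\qquad f=\frac1M\sum_{m=1}^M f_m.$$

With exact communication, gradient descent sees only $f$, and the split is irrelevant. With finite messages this changes. Kunstner [2017] observed that a convergence proof for fully quantized gradients, valid on one machine, fails on two, because opposite gradients no longer cancel once quantized. The remedy proposed there is to quantize the change in each local gradient. For smooth convex parts and a fixed condition number, it uses $O(MD\log(1/\epsilon))$ bits, which is optimal.

This remedy uses the smoothness of every $f_m$, a property of the split and not of the problem. It can fail when a convex objective is a sum of nonconvex terms [Shalev-Shwartz, 2016], or when machines hide their functions behind masks that sum to zero [Gade and Vaidya, 2016]. Past gradients also lose their value when the data is redistributed between iterations. We therefore ask: *how expensive can an easy function be made by splitting it badly?*

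Our main contribution is the answer up to constant factors, for every degree of smoothness of the parts. The split is free as long as the parts are at most $\sqrt M$ times rougher than $f$, which covers all convex splits. The cost then grows logarithmically, and stops growing when the parts are $M$ times rougher. The algorithms combine known tools, and the new part is the lower bound. To our knowledge, it is the first to exceed $MD\log(1/\epsilon)$ by an unbounded factor at a fixed condition number.

The paper is organized as follows.

**Section 2** defines the roughness of a split and recalls how gradient descent tolerates errors.

**Section 3** describes the communication model and earlier work, and explains what they leave open.

**Section 4** states and proves the result.

**Section 5** discusses its limits.

Appendix A adapts the known lower bound for smooth splits to our model, and Appendix B collects standard inequalities.

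## 2 Background on Convex Optimization

### 2.1 Problem definition

**Function properties.** The average $f$ is $\alpha$-strongly convex and $\beta$-smooth, the latter meaning that $\nabla f$ is $\beta$-Lipschitz. Its condition number is $\kappa=\beta/\alpha$. We start from $x_0=0$ and scale the space so that $\|x^*\|\le1$. The parts $f_m$ are differentiable but need not be convex.

**Definition 1** (Roughness of a split)**.** *For $1\le\rho\le\infty$, the split is $\rho$-rough if*

$$\frac1M\sum_{m=1}^M\|\nabla f_m(x)-\nabla f_m(y)\|^2\le\rho^2\beta^2\|x-y\|^2\qquad\text{for all }x,y.$$

*The class $\mathcal F(\kappa,\rho)$ consists of the $\rho$-rough splits that also satisfy $\frac1M\sum_m\|\nabla f_m(0)\|^2\le\rho^2\beta^2$.*

The last condition only controls the length of the first message. The case $\rho=1$ contains the splits into $\beta$-smooth parts that meet it, and $\rho=\infty$ places no restriction on the parts.

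### 2.2 Gradient descent with errors

Errors that shrink geometrically do not prevent linear convergence. Throughout, $r_k=(1-\frac1{2\kappa})^k$.

**Lemma 2** (Inexact gradient step)**.** *Let $x_{k+1}=x_k-g_k/\beta$. If $\|x_k-x^*\|\le r_k$ and $\|g_k-\nabla f(x_k)\|\le\alpha r_k/2$, then $\|x_{k+1}-x^*\|\le r_{k+1}$. The same holds for random vectors with the norm $(\mathbb E\|\cdot\|^2)^{1/2}$.*

**Proof:** The map $x\mapsto x-\nabla f(x)/\beta$ fixes $x^*$ and is $(1-1/\kappa)$-Lipschitz (Trick 15). The triangle inequality gives $\|x_{k+1}-x^*\|\le(1-1/\kappa)r_k+r_k/(2\kappa)$. □

## 3 Previous Work on Quantization

### 3.1 Distributed problem definition

**Definition 3** (Protocol)**.** *The machines share a random string and a public board. At each step, these determine either an output $\hat x$ or the next speaker. The speaker queries its own function at adaptively chosen points and then writes one bit. A query returns the value and all existing derivatives at that point.*

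*The protocol has accuracy $\epsilon$ on a class if, on each of its splits, $\|\hat x-x^*\|\le\epsilon$ with probability at least $2/3$. Its cost is the supremum over the class of the expected number of bits written.*

Memory and computation are unlimited, and all maps are measurable. Private coins can be included in the shared string, and a silent machine can postpone its queries until it speaks. A broadcast bit is charged once, so lower bounds also apply to point-to-point networks with a coordinator that gives the output.

### 3.2 Quantization tools

We use two classical tools. The first is rounding with a subtractive dither [Schuchman, 1964].

**Definition 4** (Dithered quantization operator)**.** *Draw $U$ uniformly from $[-\frac12,\frac12]^D$, using fresh shared randomness. Let $q$ be the integer vector nearest to $v/\Delta+U$. The message is $q$, and its decoding is $Q_\Delta(v)=\Delta(q-U)$.*

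For every $v$, the error $Q_\Delta(v)-v$ is uniform on $[-\frac\Delta2,\frac\Delta2]^D$, and $\|q\|\le\|v\|/\Delta+\sqrt D$. With the code of Elias [1975] and a sign bit, a coordinate $z$ of $q$ takes at most $2\log_2(1+|z|)+2$ bits.

The second tool transmits a small sum without transmitting its terms. The idea is due to Körner and Marton [1979]. Krithivasan and Pradhan [2009] developed it for real vectors, and Bonawitz et al. [2019] use modular sums of quantized updates in secure aggregation.

**Lemma 5** (Modular encoding)**.** *For every $\ell>0$ there are a prime $p$, with $\lceil\log_2p\rceil\le D\log_2(3+9\ell)+2$, and a vector $a\in\mathbb Z^D$ such that $q\mapsto\langle a,q\rangle\bmod p$ is injective on the integer vectors of norm at most $\ell\sqrt D$.*

**Proof:** Let $\nu$ be the number of integer vectors of norm at most $2\ell\sqrt D$. The unit cubes around them fit in a ball of radius $(2\ell+\frac12)\sqrt D$, so $\nu\le(3+9\ell)^D$ by Trick 16. Choose a prime $p\in(\nu,2\nu]$.

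The coordinates of these vectors are smaller than $\nu$ in absolute value, so the nonzero vectors stay nonzero modulo $p$. A uniformly random $a$ modulo $p$ is orthogonal to at least one of them with probability at most $(\nu-1)/p<1$. Any $a$ orthogonal to none of them works. □

### 3.3 Earlier results

**Upper bounds.** Building on Alistarh et al. [2017], Kunstner [2017] maintains a public estimate of each local gradient,

$$G_k^{(m)}=G_{k-1}^{(m)}+Q\big(\nabla f_m(x_k)-G_{k-1}^{(m)}\big),$$

and proves linear convergence when each $f_m$ is convex and $\beta$-smooth. Closely related recursions underlie DIANA [Mishchenko et al., 2019], EF21 [Richtárik et al., 2021] and the shrinking grids of Magnússon et al. [2020]. Berg Thomsen et al. [2026] give tight analyses of error feedback methods. These guarantees depend on the smoothness of the parts. Shared linear compressors commute with averaging and so preserve cancellation [Stich, 2020], but their messages are real numbers.

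**Lower bounds.** Tsitsiklis and Luo [1987] proved that two machines need order $D\log(1/\epsilon)$ bits. Alistarh and Korhonen [2021] raised this to order $MD\log(1/\epsilon)$ for $M$ machines and small $\epsilon$, and matched it for smooth, strongly convex parts at fixed $\kappa$.

An overhead of $\log M$ per player is known for exact questions about sums modulo a prime [Viola, 2013; Apon et al., 2013], including many independent copies of such a question [Woodruff and Yang, 2019]. These results do not apply directly to an optimizer, which needs only approximate sums and chooses which ones to compute.

### 3.4 Issue for rough splits

Take two machines with $f_1=f+h$ and $f_2=f-h$. A linear $h$ produces the cancelling gradients of Kunstner's example, and feedback removes the difficulty by learning $\nabla h$ once. If $\nabla h$ varies $\rho$ times faster than $\nabla f$, the gradient *differences* cancel too. The feedback messages then grow without bound with $\rho$, although $f$ has not changed.

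The known lower bounds cannot tell whether any of this extra cost is necessary. They use the parts $\frac\beta2\|x-c_m\|^2$, for which optimization is the computation of one average. An average of norm at most one can be computed to accuracy $\epsilon$ with

$$O\big(MD(\log M+\log(1/\epsilon))\big)$$

bits, however large its terms: round to a grid of width $\epsilon/\sqrt D$ and apply Lemma 5 with $\ell=2M/\epsilon$. For averaging, the two logarithms add. We show that for optimization they multiply.

## 4 Main Contribution

To see what to expect, consider $M$ numbers whose average is of order one and is wanted to constant accuracy. Independent rounding errors of size $\sqrt M$ average out, so digits below $\sqrt M$ can be dropped. The sum is of order $M$, so digits above $M$ can be removed by a modulus. If each number is already known to within $\rho$, digits above $\rho$ are not needed either. The number of remaining digits is of the order of

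$$\Lambda=\log_2\big(2+\min\{\rho^2/M,\,M\}\big).$$

The theorem says that these digits must be paid for at every halving of the error.

**Theorem 6** (Cost of a split)**.** *There are universal constants $c,C,\epsilon_0>0$ such that the following holds for $M\ge2$, $\kappa\ge2$, $1\le\rho\le\infty$ and $\epsilon\le\epsilon_0$.*

*(a) Some protocol has accuracy $\epsilon$ on $\mathcal F(\kappa,\rho)$, makes $\lceil2\kappa\ln(2/\epsilon)\rceil$ gradient queries per machine, and has cost at most*

$$C\kappa\,(\Lambda+\log\kappa)\,MD\log(1/\epsilon).$$

*(b) If $D\ge4\ln M$ and $\epsilon\le M^{-2}$, every protocol with accuracy $\epsilon$ on $\mathcal F(\kappa,\rho)$ that makes at most $2^D$ queries per machine has cost at least*

$$c\,\Lambda\,MD\log(1/\epsilon).$$

*The condition $\epsilon\le M^{-2}$ is not needed when $\min\{\rho,M\}\ge4\sqrt M$.*

For fixed $\kappa$ the two bounds match. The protocol in (a) respects the query limit in (b) unless $\epsilon$ is doubly exponentially small in $D$.

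### 4.1 Distributed quantized GD algorithms

For $\rho\le M$ we use Kunstner's recursion, on a grid that becomes coarser as machines are added. For $\rho>M$ we keep no estimate of the local gradients.

> **Algorithm 1: One iteration with feedback**
>
> **Parameters:** $\Delta_k=\alpha r_k\sqrt{3M/D}$.
> **Requires:** $x_k$ and the estimates $G_{k-1}^{(m)}$, with $G_{-1}^{(m)}=0$.
>
> 1. Machine $m$ writes the message $q_k^{(m)}$ for $Q_{\Delta_k}\big(\nabla f_m(x_k)-G_{k-1}^{(m)}\big)$.
> 2. Everyone adds its decoding to $G_{k-1}^{(m)}$ to obtain $G_k^{(m)}$.
> 3. Set $g_k=\frac1M\sum_mG_k^{(m)}$ and $x_{k+1}=x_k-g_k/\beta$.

> **Algorithm 2: One iteration with modular sums**
>
> **Parameters:** $\Delta_k=\alpha r_k/\sqrt D$, and $p,a$ from Lemma 5 with $\ell=2M\kappa$.
> **Requires:** $x_k$.
>
> 1. Machine $m$ rounds $\nabla f_m(x_k)/\Delta_k$ to the nearest integer vector $q_k^{(m)}$ and writes $\langle a,q_k^{(m)}\rangle\bmod p$.
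> 2. Everyone finds the integer vector $w$ with $\|w\|\le\ell\sqrt D$ for which $\langle a,w\rangle$ equals the sum of the messages modulo $p$.
> 3. Set $g_k=\Delta_kw/M$ and $x_{k+1}=x_k-g_k/\beta$.

Step 2 of Algorithm 2 is an exhaustive search. Reducing each coordinate modulo an integer just above $4M\kappa\sqrt D$ instead makes decoding immediate, at $O(\log(MD\kappa))$ bits per coordinate.

### 4.2 Convergence proof

**Proof of Theorem 6(a):**

**Progress of Algorithm 1.** Given the past, the errors $G_k^{(m)}-\nabla f_m(x_k)$ are independent and centered, with second moment $D\Delta_k^2/12$. Hence

$$\mathbb E\|g_k-\nabla f(x_k)\|^2=\frac{D\Delta_k^2}{12M}=\frac{\alpha^2r_k^2}4,$$

and Lemma 2 gives $\mathbb E\|x_k-x^*\|^2\le r_k^2$ for all $k$.

**Cost of Algorithm 1.** Write $\|\cdot\|_{\rm rms}$ for the root mean square over the dithers and a uniformly random machine. For $k\ge1$,

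$$\big\|\nabla f_m(x_k)-G_{k-1}^{(m)}\big\|_{\rm rms}\overset{(1)}{\le}\rho\beta(r_k+r_{k-1})+\Delta_{k-1}\sqrt{D/12}\overset{(2)}{\le}3\rho\beta r_k+\Delta_k\sqrt D,$$

where (1) inserts $\nabla f_m(x_{k-1})$ and applies Definition 1, and (2) uses $r_{k-1}\le2r_k$. The final bound also holds for $k=0$, by the condition on the initial gradients. Therefore $\|q_k^{(m)}\|_{\rm rms}/\sqrt D\le2+2\kappa\rho/\sqrt M$. By Jensen's inequality, an iteration costs on average at most

$$2\log_2\big(3+2\kappa\rho/\sqrt M\big)+2$$

bits per machine and coordinate.

**Progress and cost of Algorithm 2.** Suppose that $\|x_k-x^*\|\le r_k$, and let $w'=\sum_mq_k^{(m)}$. Then

$$\|\Delta_kw'/M-\nabla f(x_k)\|\le\Delta_k\sqrt D/2=\alpha r_k/2.$$

As $\|\nabla f(x_k)\|\le\beta r_k$, this gives $\|w'\|\le2M\kappa\sqrt D$. By Lemma 5 the decoded vector is $w'$, and Lemma 2 continues the induction. Each message has at most $D\log_2(3+18M\kappa)+2$ bits.

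**Final bound.** After $\lceil2\kappa\ln(2/\epsilon)\rceil$ iterations we have $r_k\le\epsilon/2$, so Markov's inequality bounds the failure probability by $1/4$. In its range of $\rho$, each algorithm uses $O(\Lambda+\log\kappa)$ bits per machine, coordinate and iteration. □

### 4.3 The cost of one cancellation

We turn to the lower bound. Let $\zeta=\min\{\rho,M\}$, so that $\Lambda=\log_2(2+\zeta^2/M)$. If $\zeta^2<16M$, then $\Lambda<5$ and Theorem 6(b) follows from Lemma 14 in Appendix A. In this section and the next we assume

$$16M\le\zeta^2\le M^2,\qquad D\ge4\ln M.$$

In particular, $M\ge16$ and $D\ge12$. Entropies are in nats.

For now, machine $m$ holds a single vector,

$$X_m=u+\zeta(W_m-\overline W),$$

where $u,W_1,\dots,W_M$ are independent standard Gaussian vectors in $\mathbb R^D$, and a bar denotes the average over machines. Thus $\overline X=u$. Call the law of $X=(X_1,\dots,X_M)$ the *cancelling law*. Across machines, each coordinate has covariance $\Sigma=MP+\zeta^2(I-P)$, where $P=\mathbf 1\mathbf 1^\top/M$.

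Fix a deterministic protocol on these vectors that writes at most $n$ bits, and let $\Pi$ be its transcript. Each bit depends only on the board and the speaker's input. So for each transcript $\pi$ there are sets $A_m^\pi$ such that

$$\Pi=\pi\iff X_m\in A_m^\pi\ \text{ for all }m.$$

We will condition on a variable that makes the inputs independent, as in Bar-Yossef et al. [2004], and apply the entropy power inequality, as in Gaussian source coding [Oohama, 1998]. The point is that this can be done in many ways. The uncertainty about $u$ can be carried by $K$ machines, each uncertain at scale $M/\sqrt K$, for a whole range of $K$. The protocol must pay at each of these scales. A logarithm also arises from a sum over scales in the coin problem of Braverman et al. [2020].

**Definition 7** (Blur)**.** *For $S\subseteq[M]$ and $t>0$, an $(S,t)$-blur is a jointly Gaussian, centered representation $X=Y+\sqrt t\,N$ in which $N$ is independent of $Y$, the $N_m$ with $m\in S$ are independent standard Gaussian vectors, and $N_m=0$ for $m\notin S$.*

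Let $I_S$ be the coordinate projection onto $S$. A blur exists when $tI_S\preceq\Sigma$, or equivalently $tI_S\Sigma^{-1}I_S\preceq I$. Since $\Sigma^{-1}=P/M+(I-P)/\zeta^2$, it suffices that

$$t\left(\frac{|S|}{M^2}+\frac1{\zeta^2}\right)\le1.\tag{$*$}$$

The first step is that what the transcript reveals about one machine does not depend on which other machines are blurred.

**Lemma 8** (Information profile)**.** *There are functions $i_1,\dots,i_M\ge0$ such that, for every $(S,t)$-blur and every $m\in S$,*

$$I(N_m;\Pi\mid Y)=i_m(t).$$

*Moreover, $\sum_{m=1}^Mi_m(t)\le n\ln2$ for every such $t$.*

**Proof:**

**Independence of $S$.** Let $\gamma_m^\pi(y,t)=\mathbb P(y+\sqrt tZ\in A_m^\pi)$ for a standard Gaussian vector $Z$. Given $Y$ and $\Pi$, the $N_m$ are independent, and $N_m$ is a standard Gaussian conditioned on an event of probability $\gamma_m^\Pi(Y_m,t)$. Its relative entropy to the standard Gaussian is minus the logarithm of that probability. Hence

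$$I(N_m;\Pi\mid Y)=-\mathbb E\ln\gamma_m^\Pi\big(X_m-\sqrt tN_m,\,t\big).\tag{$**$}$$

The right side is the expectation of a fixed function of $(X,N_m)$. This pair is centered Gaussian with fixed marginals. The covariance of $X_{m'}$ with $N_m$ is $\sqrt t\,I$ if $m'=m$, and zero otherwise. The law of the pair therefore does not depend on $S$, and we take $(**)$ as the definition of $i_m(t)$.

**Relation to the number of bits.** By symmetry, a $(\{m\},t)$-blur exists for every $m$. In that blur, $Y$ contains the other inputs $X_{-m}$, so $i_m(t)\le H(\Pi\mid X_{-m})$.

Given $X_{-m}$, the string written by machine $m$ determines $\Pi$, and the possible strings form a prefix-free set. So $H(\Pi\mid X_{-m})$ is at most $\ln2$ times the expected length of that string. The lengths sum to at most $n$. □

The second step bounds the information about a sum by a *difference* of the profile. These differences will telescope.

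**Lemma 9** (Information about a sum)**.** *Take an $(S,t)$-blur with $|S|=K$, and $0<\theta<1$. Write $N=\sqrt{1-\theta}\,N'+\sqrt\theta\,N''$, where $Y,N',N''$ are independent and $N',N''$ have the law of $N$. Then $V=K^{-1/2}\sum_{m\in S}N'_m$ satisfies*

$$I(V;\Pi\mid Y)\le\frac1K\sum_{m\in S}\big(i_m(t)-i_m(\theta t)\big).$$

**Proof:** Given $Y$ and $\Pi$, the pairs $(N'_m,N''_m)$ are independent, and each is a standard Gaussian conditioned on $X_m\in A_m^\Pi$. The computation leading to $(**)$ gives

$$\begin{aligned}I(N'_m,N''_m;\Pi\mid Y)&=i_m(t),\\ I(N''_m;\Pi\mid Y,N'_m)&=-\mathbb E\ln\gamma_m^\Pi\big(X_m-\sqrt{\theta t}N''_m,\,\theta t\big)=i_m(\theta t).\end{aligned}$$

The last equality holds because $X=(Y+\sqrt{(1-\theta)t}\,N')+\sqrt{\theta t}\,N''$ is an $(S,\theta t)$-blur. With $h_0=\frac D2\ln(2\pi e)$, we get

$$\begin{aligned}I(V;\Pi\mid Y)&\overset{(1)}{=}h_0-h(V\mid Y,\Pi)\\&\overset{(2)}{\le}\frac1K\sum_{m\in S}\big(h_0-h(N'_m\mid Y,\Pi)\big)\\&\overset{(3)}{=}\frac1K\sum_{m\in S}I(N'_m;\Pi\mid Y)\overset{(4)}{=}\frac1K\sum_{m\in S}\big(i_m(t)-i_m(\theta t)\big).\end{aligned}$$

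- (1) and (3) hold because $V$ and $N'_m$ are standard Gaussian and independent of $Y$.
- (2) applies Trick 17 for each value of $(Y,\Pi)$. The conditional laws have bounded densities and finite second moments.
- (4) is the chain rule, with the two identities above. □

We can now show that, after a short conversation, no machine can locate the average even with exponentially many private guesses.

**Lemma 10** (No machine can guess the average)**.** *Let $n\le\Lambda MD/500$. Suppose that each machine $m$ computes from $(\Pi,X_m)$ a list $\mathcal L_m$ of at most $2^{D+1}$ points. Then*

$$\mathbb P\big(\operatorname{dist}(u,\mathcal L_m)\le\sqrt D/64\ \text{ for some }m\big)<\tfrac14.$$

**Proof:** Say that machine $m$ *succeeds* if $\operatorname{dist}(u,\mathcal L_m)\le\sqrt D/64$. Suppose that some machine succeeds with probability at least $1/4$.

**Choosing the scales.** Set

$$\theta=2^{-12},\qquad K_j=\lceil M^2/\zeta^2\rceil\,\theta^{-j},\qquad t_j=\frac{M^2}{2K_j},$$

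so that $t_{j+1}=\theta t_j$. Let $J$ be the number of indices $j\ge0$ with $K_j\le M/2$. Since $K_J>M/2$ and $K_0\le2M^2/\zeta^2$,

$$J\ge\frac1{12}\log_2\frac{\zeta^2}{4M}\ge\frac\Lambda{36},$$

where the last step uses $(y/4)^3\ge2+y$ for $y=\zeta^2/M\ge16$. For $j<J$, condition $(*)$ holds with $t=t_j$ and any $S$ of size $K_j$, as both of its terms are at most $1/2$.

**A good guess locates $V$.** Fix such $j$ and $S$, and let $p_S$ be the probability that some machine outside $S$ succeeds. Use the notation of Lemma 9, and put $V''=K_j^{-1/2}\sum_{m\in S}N''_m$. As $t_jK_j=M^2/2$,

$$u=\overline Y+\tfrac1{\sqrt2}\big(\sqrt{1-\theta}\,V+\sqrt\theta\,V''\big).$$

If a point $z$ satisfies $\|u-z\|\le\sqrt D/64$, and $\|V''\|\le2\sqrt D$, then

$$\Big\|V-\sqrt{\tfrac2{1-\theta}}\,(z-\overline Y)\Big\|\le\frac{\sqrt2+2}{64\sqrt{1-\theta}}\sqrt D\le\frac{\sqrt D}{18}.$$

For $m\notin S$ we have $X_m=Y_m$, so $\mathcal L_m$ is determined by $(Y,\Pi)$. Thus, with probability at least $p_S-e^{-D/2}$, the vector $V$ lies in a union of at most $M2^{D+1}$ balls of radius $\sqrt D/18$ determined by $(Y,\Pi)$.

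By Trick 16 and $M\le e^{D/4}$, an independent copy of $V$ lies in this union with probability at most

$$M2^{D+1}(\sqrt e/18)^D\le2\,(e^{3/4}/9)^D\le e^{-D}.$$

Since $V$ is independent of $Y$, Trick 18 gives

$$I(V;\Pi\mid Y)=I(V;Y,\Pi)\ge(p_S-e^{-D/2})D-\ln2.$$

**Averaging over $S$.** A uniformly random set of size $K_j\le M/2$ misses a given machine with probability at least $1/2$. The average of $p_S$ is therefore at least $1/8$. Averaging Lemma 9 over $S$ and using $D\ge12$,

$$\frac1M\sum_{m=1}^M\big(i_m(t_j)-i_m(t_{j+1})\big)\ge\frac D8-De^{-D/2}-\ln2\ge\frac D{16}.$$

**Summing over the scales.** Adding these inequalities for $j<J$ and applying Lemma 8,

$$\frac{n\ln2}M\ge\frac1M\sum_{m=1}^Mi_m(t_0)\ge\frac{JD}{16}\ge\frac{\Lambda D}{576}.$$

As $576\ln2<500$, this contradicts the bound on $n$. □

### 4.4 Lower bound proof

It remains to make the protocol pay for a new cancellation each time the error falls by a constant factor. We place independent cancellations in nested balls, so that the average at one level gives the position of the next ball. Hiding information in shrinking regions is a classical device of oracle complexity [Nemirovski and Yudin, 1983]. By scaling, take $\beta=4/3$. It suffices to treat $\kappa=2$, as the class grows with $\kappa$.

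**The building block.** Fix a smooth function $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For $v\in\mathbb R^D$, let

$$\phi_v(y)=\chi(\|y\|)\langle v,y\rangle.$$

This is linear in $v$. Its Hessian vanishes unless $\frac12<\|y\|<1$. There, with $e=y/\|y\|$,

$$\nabla^2\phi_v(y)=\chi'\,(ve^\top+ev^\top)+\langle v,y\rangle\Big(\chi''\,ee^\top+\frac{\chi'}{\|y\|}(I-ee^\top)\Big).$$

So $\|\nabla^2\phi_v\|\le C_0\|v\|$, where $C_0=3\sup|\chi'|+\sup|\chi''|\ge6$ does not depend on $D$. Set

$$\eta=\frac1{3C_0},\qquad\lambda=\frac\eta{128},\qquad s_j=\frac{\lambda^j}2,\qquad\epsilon_0=\frac\lambda2.$$

Let $L\ge1$ be the largest integer with $s_L\ge\epsilon$. Then $\epsilon>s_{L+1}\ge\lambda^{3L}$, so $L\ge\ln(1/\epsilon)/(3\ln(1/\lambda))$.

**The hard splits.** Call $X$ *good* if $\|u\|\le2\sqrt D$ and $\|X_m\|\le2\zeta\sqrt D$ for all $m$. The coordinates of $X_m$ have variance $1+\zeta^2(1-1/M)\le\zeta^2$. By Trick 16, $X$ is good with probability at least $1-(M+1)e^{-D/2}\ge3/4$.

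Draw $X^0,\dots,X^{L-1}$ independently from the cancelling law conditioned on being good, and let $u^j$ be their averages. Define

$$v_m^j=\frac{\eta X_m^j}{2\sqrt D},\qquad v^j=\frac{\eta u^j}{2\sqrt D},\qquad z_0=0,\qquad z_{j+1}=z_j+s_jv^j.$$

Let $\mathcal B_j$ be the closed ball with center $z_j$ and radius $s_j$. Machine $m$ receives $f_m=f_m^{[L]}$, where

$$f_m^{[j]}(x)=\frac12\|x\|^2-\sum_{i<j}s_i^2\,\phi_{v_m^i}\Big(\frac{x-z_i}{s_i}\Big).$$

**Lemma 11** (Properties of the hard splits)**.** *The split belongs to $\mathcal F(2,\rho)$, and its minimizer is $z_L$. The balls $\mathcal B_j$ are nested, and $f_m=f_m^{[j]}$ outside $\mathcal B_j$.*

**Proof:** We have $\|v^j\|\le\eta$ and $\eta+\lambda<\frac12$, so $\mathcal B_{j+1}$ lies within distance $s_j/2$ of $z_j$. This gives the nesting. The terms of index $i\ge j$ are supported in $\mathcal B_j$, which gives the last claim.

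The shells $s_j/2<\|x-z_j\|<s_j$ are disjoint. At any point, at most one term of the sum therefore has a nonzero Hessian. By linearity, $f$ is given by the same formula as $f_m$ with $v^i$ in place of $v_m^i$. Hence

$$\|\nabla^2f-I\|\le C_0\eta=\tfrac13,\qquad\|\nabla^2f_m\|\le1+C_0\eta\zeta\le\zeta\beta.$$

So $f$ is $\frac23$-strongly convex and $\frac43$-smooth, and the split is $\rho$-rough. On the sphere of radius $\frac12$ we have $\nabla f_m(x)=x$, so $\|\nabla f_m(0)\|\le\frac12+\frac12\zeta\beta\le\rho\beta$.

Finally, every cutoff equals one near $z_L$, so $\nabla f(z_L)=z_L-\sum_{i<L}s_iv^i=0$. This point lies in $\mathcal B_0$, so its norm is at most one. □

**Proof of Theorem 6(b):** Run a protocol of accuracy $\epsilon$ on a random hard split. We extend the protocol arbitrarily to inputs outside the class, keeping the query limit. We count its output as one last query by machine 1. Let $n=\Lambda MD/500$.

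**Dividing the run into stages.** For $0\le j\le L$, let $E_j$ be the event that some query falls in $\mathcal B_j$. On this event, let $T_j$ be the number of bits on the board when the first such query is made. A correct output lies in $\mathcal B_L$. In a correct run, all the $E_j$ therefore hold, and $T_0\le\dots\le T_L$. We claim that, for each $j<L$,

$$\mathbb P\big(E_{j+1}\text{ and }T_{j+1}-T_j\le n\big)\le\tfrac13.$$

**The past does not depend on the current level.** Condition on the shared randomness and on $X^0,\dots,X^{j-1}$. This fixes $\mathcal B_j$ and the functions $f_m^{[j]}$, and leaves the law of $X^j$ unchanged. By Lemma 11, all queries before the first one in $\mathcal B_j$ are answered according to the $f_m^{[j]}$. So the conditioning determines whether $E_j$ holds and, if it does, determines $T_j$ and the first $T_j$ bits. If $E_j$ fails, so does $E_{j+1}$. Assume that it holds.

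**One stage is a protocol on vectors.** Given a vector $X_m^j$, machine $m$ can build $f_m^{[j+1]}$ alone, since this function does not involve $z_{j+1}$. Let the machines simulate the run on these functions. The first $T_j$ bits are the same for all inputs and need not be written. Let $\Pi$ be the next $\lfloor n\rfloor$ bits, or fewer if the run ends.

Machine $m$ lists the points

$$\frac{2\sqrt D}{\eta s_j}(x-z_j),$$

over all its queries $x$ made while the simulated board has at most $T_j+n$ bits. This list has at most $2^D+1$ entries and is a function of $(\Pi,X_m^j)$. By the choice of $\lambda$, an entry is within $\sqrt D/64$ of $u^j$ exactly when $x\in\mathcal B_{j+1}$.

**Applying Lemma 10.** Outside $\mathcal B_{j+1}$ we have $f_m=f_m^{[j+1]}$. The true and simulated runs thus agree up to and including the choice of the first query in $\mathcal B_{j+1}$. If $E_{j+1}$ holds and $T_{j+1}-T_j\le n$, some list therefore has an entry within $\sqrt D/64$ of $u^j$.

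Under the cancelling law, this has probability below $1/4$ by Lemma 10. Conditioning on $X^j$ being good multiplies the bound by at most $4/3$, which proves the claim.

**Adding the stages.** The run is correct with probability at least $2/3$. So for each $j<L$, with probability at least $1/3$, it is correct and $T_{j+1}-T_j>n$. The stages use disjoint bits, and the expected number of bits is at least

$$\frac{Ln}3\ge\frac{\Lambda\,MD\ln(1/\epsilon)}{4500\ln(1/\lambda)}.$$

The cost of the protocol is at least this average over hard splits. □

### 4.5 Comparing feedback and modular sums

The threshold $\rho=\sqrt M$ is the roughness that convexity guarantees.

**Corollary 12** (Convex splits are free)**.** *If $f$ is $\beta$-smooth and all the $f_m$ are convex, the split is $\sqrt M$-rough. Every iteration of Algorithm 1 after the first then costs $O(MD\log(2\kappa))$ bits in expectation.*

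**Proof:** The function $\frac{M\beta}2\|x\|^2-f_m=M(\frac\beta2\|x\|^2-f)+\sum_{m'\ne m}f_{m'}$ is convex. By Trick 15,

$$\|\nabla f_m(x)-\nabla f_m(y)\|^2\le M\beta\,\langle\nabla f_m(x)-\nabla f_m(y),x-y\rangle.$$

The average of the right side over $m$ is at most $M\beta^2\|x-y\|^2$. The cost follows from Section 4.2. □

One nonconvex part is enough to lose this guarantee. In a hard split with $\zeta=M$, add $\frac{M\beta}2\|x\|^2$ to the first $M-1$ parts and subtract the total from the last. This public change makes all parts but one convex and leaves the lower bound intact.

We can also measure what feedback gains on smooth convex parts. Consider methods that work in rounds. In round $k$, each machine evaluates one gradient at a public point $x_k$, and the machines then communicate freely. Say that such a method *tolerates re-splitting* if its guarantees survive the following change. Before each round, an adversary who sees $x_k$ chooses a new split of $f$ into $\alpha$-strongly convex, $\beta$-smooth parts. Exact gradient descent tolerates re-splitting.

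**Corollary 13** (Cost of re-splitting)**.** *Fix $\kappa\ge2$. Let $D\ge4\ln M$ and $\epsilon\le\min\{\epsilon_0,M^{-2}\}$, with $\lceil2\kappa\ln(2/\epsilon)\rceil\le2^D$. Among methods with at most $2^D$ rounds that tolerate re-splitting, the optimal cost of accuracy $\epsilon$ is $\Theta(MD\log M\log(1/\epsilon))$.*

**Proof:** The analysis of Algorithm 2 uses only that the current local gradients average to $\nabla f(x_k)$. This gives the upper bound.

Conversely, take any fixed split $(f_m)$ in $\mathcal F(\kappa,\infty)$. In round $k$, let the adversary choose the parts

$$x\mapsto f(x)+\langle\nabla f_m(x_k)-\nabla f(x_k),x\rangle.$$

They are $\alpha$-strongly convex and $\beta$-smooth, average to $f$, and have gradients $\nabla f_m(x_k)$ at $x_k$. The method is therefore a protocol for $\mathcal F(\kappa,\infty)$, and Theorem 6(b) applies. □

| Split | Optimal cost | Attained by |
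|---|---|---|
| $\beta$-smooth convex parts (known) | $\Theta(1)$ | feedback |
| $\rho\le\sqrt M$, including all convex splits | $\Theta(1)$ | Algorithm 1 |
| $\sqrt M\le\rho\le M$ | $\Theta(1+\log(\rho/\sqrt M))$ | Algorithm 1 |
| $M\le\rho\le\infty$ | $\Theta(\log M)$ | Algorithm 2 |
| $\beta$-smooth convex parts, re-split every round | $\Theta(\log M)$ | Algorithm 2 |

Table 1: **Bits per machine and coordinate for each halving of the error.** The condition number is fixed, and the assumptions of Definition 1 and Theorem 6 apply (those of Corollary 13 for the last row).

## 5 Conclusion

The way a well-conditioned function is split can multiply its communication cost by order $\log M$, and by no more. Feedback is optimal up to constants for all $\rho\le M$, and modular sums are optimal beyond that. The overhead is paid once for an average, but throughout the run for a minimization. Optimization with $\kappa=2$ is thus strictly harder than averaging in this model.

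The result is tight only for a fixed condition number. Our lower bound does not grow with $\kappa$, and we have not tried to accelerate the algorithms. How roughness and conditioning interact remains to be determined.

The lower bound also needs a limit on the number of queries, unlike that of Alistarh and Korhonen [2021]. With unlimited queries, a machine could search its own hard function for the innermost ball. The limit $2^D$ allows any polynomial number of queries in large dimension, but we do not know whether the theorem holds without it, or in dimension much smaller than $\log M$.

## Appendix

## A The Lower Bound for Smooth Splits

This is the bound of Alistarh and Korhonen [2021], with their argument adapted to a public board. It needs no query limit.

**Lemma 14** (Cost of one average)**.** *If $\epsilon\le\min\{M^{-2},1/81\}$, every protocol with accuracy $\epsilon$ on $\mathcal F(\kappa,1)$ has cost at least $\frac1{12}MD\log_2(1/\epsilon)$.*

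**Proof:** Let $f_m=\frac\beta2\|x-c_m\|^2$, with the $c_m$ independent and uniform in the unit ball. The minimizer is their average. Put $n=\frac D4\log_2(1/\epsilon)$, and fix the shared randomness and all centers except $c_m$.

The strings that machine $m$ can write form a prefix-free set and determine the output. The runs in which it writes at most $n$ bits thus have at most $2^n$ outputs. Each output is correct only if $c_m$ lies in a given ball of radius $M\epsilon$. The probability that the run is correct and machine $m$ writes at most $n$ bits is therefore at most

$$2^n(M\epsilon)^D\le\epsilon^{D/4}\le\tfrac13.$$

So each machine writes more than $n$ bits with probability at least $1/3$. Summing over the machines gives the result. □

## B Tricks

**Trick 15** (Co-coercivity; Nesterov [2004], Thm 2.1.5)**.** *If $g$ is differentiable, and both $g$ and $\frac b2\|x\|^2-g$ are convex, then*

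$$\|\nabla g(x)-\nabla g(y)\|^2\le b\,\langle\nabla g(x)-\nabla g(y),x-y\rangle,$$

*and $\nabla g$ is $b$-Lipschitz.* Lemma 2 uses this with $g=\frac12\|x\|^2-f/\beta$ and $b=1-1/\kappa$.

**Trick 16** (Gaussian balls)**.** *A standard Gaussian vector $Z\in\mathbb R^D$ satisfies $\mathbb P(\|Z\|>2\sqrt D)\le e^{-D/2}$. A ball of radius $\sigma\sqrt D$ has volume at most $(\sigma\sqrt{2\pi e})^D$, and so contains $Z$ with probability at most $(\sigma\sqrt e)^D$.*

**Trick 17** (Entropy power inequality, linear form; see Dembo et al. [1991])**.** *For independent random vectors $Z_1,\dots,Z_K$ with bounded densities and finite second moments, the differential entropy satisfies*

$$h\Big(\frac1{\sqrt K}\sum_{m=1}^KZ_m\Big)\ge\frac1K\sum_{m=1}^Kh(Z_m).$$

**Trick 18** (Fano's inequality)**.** *If an event has probability $p$ under the joint law of $(V,W)$, and at most $q<1$ under the product of the marginals, then*

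$$I(V;W)\ge p\ln(1/q)-\ln2.$$

This is the data processing inequality applied to the indicator of the event.
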